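# Convergence analysis of GMRES: the cumulative delay caused by semisimple outlying eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a resonance, a few small eigenvalues produce plateaus in the GMRES residual history. Dolean, Marchand, Modave and Raynaud bound the residual reduction between two iterations by the rate associated with the rest of the spectrum, times a harmonic Ritz factor that is not controlled a priori. We study full GMRES in exact arithmetic, for a non-singular matrix with $J$ selected semisimple eigenvalues, and obtain a factor that is controlled for every initial residual. Over any family of non-overlapping iteration windows, and at the cost of at most $2J$ iterations in all, the product of these factors is bounded by an explicit constant. This constant depends only on the selected eigenvalues, their condition numbers and the norm of the matrix. For Hermitian matrices, we also show that the harmonic Ritz factor can be replaced by its square root, provided no remaining eigenvalue separates a selected eigenvalue from its harmonic Ritz value. Examples show that this square root is optimal and that, for normal matrices, the constant is optimal up to a factor depending only on $J$.

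## 1 Introduction

Finite element discretizations of the Helmholtz equation $-\Delta u-k^2u=f$ give large indefinite systems $Ax=b$, which are often solved with GMRES [14]. As $k$ approaches a resonance, $A$ acquires small eigenvalues, and the residuals $r_l$ alternate between plateaus and phases of fast decay. Describing this behavior requires estimates of $\|r_{l+m}\|/\|r_l\|$ on a *window* $[l,l+m]$ of iterations.

Van der Sluis and van der Vorst [19] obtained such estimates for conjugate gradients by exchanging a root of the residual polynomial for an eigenvalue. Their argument was extended to GMRES [20, 4], MINRES [18] and block conjugate gradients [16]. Simoncini and Szyld [17] used the distance to an invariant subspace instead.

Our starting point is the first residual estimate of Dolean, Marchand, Modave and Raynaud [5, Section 2.4]. Let $A$ be non-singular and diagonalizable, and let $\Lambda_J=\{\lambda_1,\dots,\lambda_J\}$ be a set of eigenvalues, which we call *outliers*. Let $\Lambda_J^c=\sigma(A)\setminus\Lambda_J$, and let $\nu_1,\dots,\nu_J\notin\Lambda_J^c$ be harmonic Ritz (HR) values at iteration $l$. They prove that

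$$
\frac{\|r_{l+m}\|}{\|r_l\|}\le\Big(\sum_{\lambda\in\Lambda_J^c}\kappa(\lambda)\Big)\,\max_{\Lambda_J^c}|s_J^l|\;E_m. \tag{1}
$$

Here $\kappa(\lambda)$ is the condition number of $\lambda$, and

$$
s_J^l(z):=\prod_{j=1}^J\frac{1-z/\lambda_j}{1-z/\nu_j},\qquad E_m:=\min_{q\in\mathcal P_m^1}\max_{\Lambda_J^c}|q|,
$$

where $\mathcal P_m^1$ is the set of polynomials of degree at most $m$ with $q(0)=1$.

This is an a posteriori result. It does not say when, or how often, the factor $\max|s_J^l|$ is moderate, and this factor blows up when some $\nu_j$ approaches $\Lambda_J^c$.

A priori bounds are obtained by placing roots at the outliers [1, 3, 11]. They predict a delay that is logarithmic in each small eigenvalue, and they have been used to estimate plateau lengths [2]. However, a bound on $\|r_l\|/\|r_0\|$ leaves room for new plateaus after every phase of unexpectedly fast convergence. Applying it afresh on each window charges the full delay each time.

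The aim of this paper is to show that the delay is charged only once. For a non-singular matrix with semisimple outliers, our contributions are:

- to prove an estimate on all windows with no hypothesis on the HR values, in which the factors multiply to at most an explicit constant and at most $2J$ iterations are lost in all (Theorem 2.7, our main result);
- to deduce a bound on the total length of all plateaus, beyond a fixed allowance for each, when GMRES converges geometrically without the outliers (Corollary 2.8);
- to sharpen (1) itself, with $\max|s_J^l|$ replaced by its square root when $A$ is Hermitian and no point of $\Lambda_J^c$ lies between $\lambda_j$ and $\nu_j$ (Theorem 2.3);
- to establish the sharpness of these results on normal matrices (Propositions 4.1 and 4.2).

Section 2 contains the convergence results, and Section 3 applies them to Helmholtz problems. Section 4 analyzes two benchmarks for which the bounds are attained or nearly attained.

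## 2 GMRES

### 2.1 Key ideas

We consider GMRES without restarts, in exact arithmetic, for a non-singular $A\in\mathbb C^{N\times N}$. The norm is Euclidean, and $\Pi_{\mathcal Y}$ is the orthogonal projector onto a subspace $\mathcal Y$. Set

$$
\mathcal K_l:=\operatorname{span}\{r_0,\dots,A^{l-1}r_0\},\qquad \mathcal M_l:=A\mathcal K_l,\qquad \mathcal K_0:=\{0\}.
$$

The residual $r_l=p_l(A)r_0$ minimizes $\|p(A)r_0\|$ over $p\in\mathcal P_l^1$, so that $r_l\perp\mathcal M_l$. The HR values are the roots of $p_l$.

Let $\mu$ be the minimal polynomial of $r_0$, let $L:=\deg\mu$, and let $\mathcal K:=\mathcal K_L$. Then $r_l=0$ exactly when $l\ge L$. For $l<L$, we have the orthogonal decomposition

$$
\mathcal K_{l+1}=\mathcal M_l\oplus\operatorname{span}\{r_l\}. \tag{2}
$$

**Assumption 2.1.** The outliers $\lambda_1,\dots,\lambda_J$ are distinct semisimple eigenvalues of $A$, and $\Lambda_J^c\ne\emptyset$.

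The other eigenvalues may be defective. Let $Q_j$ be the spectral projector of $\lambda_j$, so that $AQ_j=Q_jA=\lambda_jQ_j$. We set

$$
P:=I-\sum_{j=1}^JQ_j,\qquad \mathcal Z:=\operatorname{range}P,\qquad n_J(z):=\prod_{j=1}^J\Big(1-\frac z{\lambda_j}\Big).
$$

Note that $n_J(A)=Pn_J(A)=n_J(A)P$. The worst-case reduction without the outliers is

$$
\psi_m:=\sup_{x\in\mathcal Z,\ \|x\|=1}\ \min_{q\in\mathcal P_m^1}\|q(A)x\|,
$$

with $\psi_m:=1$ for $m\le0$. This sequence is nonincreasing. Since $qp_l\in\mathcal P_{l+m}^1$ for every $q\in\mathcal P_m^1$,

$$
r_0\in\mathcal Z\quad\Longrightarrow\quad\|r_{l+m}\|\le\psi_m\|r_l\|\quad\text{for all }l,m\ge0. \tag{3}
$$

The usual bounds [7] apply to $\psi_m\le\min_q\|q(A)P\|$. In particular, $\psi_m\le E_m$ if $A$ is normal. If $A$ is diagonalizable, then $\psi_m\le E_m\sum_{\Lambda_J^c}\kappa(\lambda)$, which is the right-hand side of (1) without the HR factor. One can also use pseudospectra, or the numerical range of $A|_{\mathcal Z}$ with the constant $2$ now proved in [9, 10].

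### 2.2 An exact factorization of the residual

Let $g$ be a polynomial of degree $\gamma\ge1$ with $g(0)=1$. For $l\ge\gamma$, the *comparison residual* $\tilde r_l$ is the GMRES residual after $l-\gamma$ steps started from $g(A)r_0$. Equivalently,

$$
\|\tilde r_l\|=\min\{\|p(A)r_0\|:\ p\in\mathcal P_l^1,\ g\text{ divides }p\}. \tag{4}
$$

Suppose that $g$ divides $\mu$. Then $p(A)r_0\in g(A)\mathcal K$ if and only if $g$ divides $p$, so $g(A)\mathcal K$ has codimension $\gamma$ in $\mathcal K$. Its orthogonal complement in $\mathcal K$ is a left invariant subspace of $A|_{\mathcal K}$. Let the columns of $W\in\mathbb C^{N\times\gamma}$ be an orthonormal basis of this complement, and define

$$
a_l:=\det(W^*\Pi_{\mathcal K_{l+1}}W)^{1/2},\qquad c_l:=\det(W^*\Pi_{\mathcal M_l}W)^{1/2},\qquad l\ge0.
$$

These are products of cosines of principal angles. Angles and Gram determinants are classical tools for Krylov methods [6, 15]. What matters here is that they give monotone factors.

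**Lemma 2.2.** *Suppose that $g$ divides $\mu$. The sequences $(a_l)$ and $(c_l)$ are nondecreasing, with values in $[0,1]$, and $a_{L-1}=1$. For $\gamma\le l<L$, we have $0<c_l\le a_l$ and*

$$
\|r_l\|=\frac{c_l}{a_l}\,\|\tilde r_l\|. \tag{5}
$$

*Proof.* The subspaces are nested, so both positive semidefinite matrices increase with $l$. They are bounded by $I$, and $\Pi_{\mathcal K_L}W=W$. This proves the first assertion.

Let $\gamma\le l<L$. Let the columns of $U$ be an orthonormal basis of $\mathcal M_l$, and set $B:=W^*U$ and $y:=W^*r_l$. The kernel of $W^*$ in $\mathcal M_l$ consists of the vectors $p(A)r_0$ with $\deg p\le l$ and $p$ divisible by $zg(z)$. It has dimension $l-\gamma$, so $B$ has rank $\gamma$ and $c_l^2=\det(BB^*)>0$.

By (4), $\tilde r_l$ is the shortest vector $r_l+U\alpha$ subject to $B\alpha=-y$. Since $r_l\perp\mathcal M_l$, the minimum-norm solution of this system gives

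$$
\frac{\|\tilde r_l\|^2}{\|r_l\|^2}=1+\frac{y^*(BB^*)^{-1}y}{\|r_l\|^2}=\frac{\det\big(BB^*+yy^*/\|r_l\|^2\big)}{\det(BB^*)}.
$$

By (2), the last numerator is $a_l^2$. ∎

### 2.3 Convergence results with HR values

In this subsection we take $g=n_J$ in (4), and define

$$
F_l:=\|\tilde r_l\|/\|r_l\|\ge1,\qquad J\le l<L.
$$

If $n_J$ divides $\mu$, then $F_l=a_l/c_l$, but this divisibility is not needed below.

Given $J$ HR values $\nu_j\notin\Lambda_J^c$ at iteration $l$, counted with multiplicity, let

$$
d_J^l(z):=\prod_{j=1}^J\Big(1-\frac z{\nu_j}\Big),\qquad S:=n_J(A)\,d_J^l(A|_{\mathcal Z})^{-1}P.
$$

Thus $S$ vanishes on the outlier eigenspaces and acts as $s_J^l(A|_{\mathcal Z})$ on $\mathcal Z$.

**Theorem 2.3 (First residual estimate).** *Let Assumption 2.1 hold, let $J\le l\le l+m<L$, and let $\nu_1,\dots,\nu_J$ be as above. Then*

$$
\frac{\|r_{l+m}\|}{\|r_l\|}\le\frac1{F_{l+m}}\min\Big\{F_l\,\psi_m,\ \min_{q\in\mathcal P_m^1}\|q(A)S\|\Big\}. \tag{6}
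$$

*Moreover:*

*(a) For every $\zeta\in\mathbb C$, we have $F_l^2\le1+\|S-\zeta I\|^2-|1-\zeta|^2$.*

*(b) If $A$ is normal and $\operatorname{Re}s_J^l>0$ on $\Lambda_J^c$, then*

$$
\min_{\Lambda_J^c}\operatorname{Re}s_J^l\ \le\ F_l^2\ \le\ \max_{\Lambda_J^c}\frac{|s_J^l|^2}{\operatorname{Re}s_J^l}.
$$

*(c) If $A$ is Hermitian and, for each $j$, no point of $\Lambda_J^c$ lies between $\lambda_j$ and $\nu_j$, then $s_J^l>0$ on $\Lambda_J^c$ and*

$$
\frac{\|r_{l+m}\|}{\|r_l\|}\le\Big(\max_{\Lambda_J^c}s_J^l\Big)^{1/2}E_m. \tag{7}
$$

*Proof.* We begin with the root exchange of [19, 4, 5]. Writing $p_l=d_J^l\hat p$, we have $Sr_l=(n_J\hat p)(A)r_0$, with $n_J\hat p\in\mathcal P_l^1$. By (4),

$$
\|\tilde r_l\|\le\|Sr_l\|,\qquad\|\tilde r_{l+m}\|\le\|q(A)Sr_l\|\quad\text{for all }q\in\mathcal P_m^1.
$$

Since $n_J(A)r_0\in\mathcal Z$, (3) also gives $\|\tilde r_{l+m}\|\le\psi_m\|\tilde r_l\|$. Estimate (6) follows from $\|r_{l+m}\|=\|\tilde r_{l+m}\|/F_{l+m}$.

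Both $Sr_l-r_l$ and $\tilde r_l-r_l$ belong to $\mathcal M_l$, which is orthogonal to $r_l$. Therefore

$$
r_l^*Sr_l=r_l^*\tilde r_l=\|r_l\|^2. \tag{8}
$$

Expanding the square gives

$$
\|(S-\zeta I)r_l\|^2=\|Sr_l\|^2+(|1-\zeta|^2-1)\|r_l\|^2,
$$

which proves (a).

Suppose that $A$ is normal. For $\lambda\in\Lambda_J^c$, let $\xi_\lambda$ be the squared norm of the component of $r_l/\|r_l\|$ in the eigenspace of $\lambda$. By (8),

$$
\sum_{\lambda\in\Lambda_J^c}\xi_\lambda\operatorname{Re}s_J^l(\lambda)=1. \tag{9}
$$

Together with $F_l^2\le\sum_\lambda\xi_\lambda|s_J^l(\lambda)|^2$, this gives the upper bound in (b).

For the lower bound, $P$ is orthogonal and $\tilde r_l\in\mathcal Z$, so (8) gives $\|r_l\|^2\le\|Pr_l\|\,\|\tilde r_l\|$. Hence $F_l^2\ge1/\sum_\lambda\xi_\lambda$, which is at least $\min\operatorname{Re}s_J^l$ by (9).

If $A$ is Hermitian, the HR values are real [13]. Under the hypothesis of (c), the function

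$$
s_J^l(z)=\prod_{j}\frac{\nu_j}{\lambda_j}\ \prod_j\frac{\lambda_j-z}{\nu_j-z}
$$

has constant sign on $\Lambda_J^c$, because the second product is positive there. By (9), this sign is positive. Then (7) follows from (6), (b) and $\psi_m\le E_m$. ∎

**Interpretation.** The gain comes from (9). When $s_J^l$ is large and positive, the residual is concentrated on the outliers, so $S$ amplifies only a small part of it. In case (c), the bound is two-sided: $\min s_J^l\le F_l^2\le\max s_J^l$. The HR values therefore control, from above and below, the ratio between the GMRES residual and a residual sequence that does not see the outliers.

**Remark 2.4 (Link with Dolean et al. [5]).** Both residual estimates of [5] are derived by bounding $\min_q\|q(A)S\|$. By (6), both remain true after division by $F_{l+m}\ge1$. For Hermitian matrices, the best bound stated in those theorems and the accompanying remark is $\max|s_J^l|\,E_m$. Since $\max s_J^l\ge1$ by (9), estimate (7) is never weaker, and it removes a factor that can be arbitrarily large (Proposition 4.1).

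**Remark 2.5 (Computing $F_l$).** Suppose that GMRES does not stagnate up to iteration $l$. The vectors $r_i-r_{i-1}$, $1\le i\le l$, then form an orthogonal basis of $\mathcal M_l$, with squared norms $\|r_{i-1}\|^2-\|r_i\|^2$. Let $y_i:=(p_i(\lambda_j))_{j=1}^J$. Solving (4) in this basis, as in the proof of Lemma 2.2, gives

$$
F_l^2=1+\frac{y_l^*G^{-1}y_l}{\|r_l\|^2},\qquad G:=\sum_{i=1}^l\frac{(y_i-y_{i-1})(y_i-y_{i-1})^*}{\|r_{i-1}\|^2-\|r_i\|^2}.
$$

The matrix $G$ is invertible by Lagrange interpolation, since $l\ge J$. Thus $F_l$ is determined by the outliers and the history of HR values and residual norms, even when $A$ is non-normal.

### 2.4 Convergence results without HR values

We now bound the slowdown a priori. Lemma 2.2 provides a factor $c_{l+m}/c_l$ that telescopes. This is not enough, because $c_l$ can start arbitrarily small when $r_0$ barely excites an outlier. The next lemma covers that initial phase.

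Let $\|X\|_*$ denote the sum of the singular values of $X$. We use Mirsky's inequality [12]: for matrices of equal size, with singular values in decreasing order,

$$
\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*.
$$

**Lemma 2.6.** *Let Assumption 2.1 hold, let $1\le t\le L$, and suppose that $\|(I-P)|_{\mathcal K_t}\|_*\le1/2$. Then there are numbers $1\le u_0\le\dots\le u_{t-1}\le2$ such that*

$$
\|r_{l+m}\|\le\frac{u_{l+m}}{u_l}\,\psi_m\,\|r_l\|\qquad\text{for }0\le l\le l+m<t.
$$

*Proof.* Let $\sigma_1,\dots,\sigma_t$ be the singular values of $P|_{\mathcal K_t}$, with orthonormal right singular vectors $f_1,\dots,f_t\in\mathcal K_t$. Comparing $P|_{\mathcal K_t}$ with the inclusion of $\mathcal K_t$ in $\mathbb C^N$, Mirsky's inequality gives $\sum_i|\sigma_i-1|\le1/2$. Hence

$$
\prod_i\max(\sigma_i,\sigma_i^{-1})\le\prod_i\frac1{1-|\sigma_i-1|}\le\frac1{1-\sum_i|\sigma_i-1|}\le2. \tag{10}
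$$

Consider three positive definite Hermitian forms on $\mathcal K_t$:

$$
h_0(x):=\|x\|^2,\qquad h_1(x):=\|Px\|^2,\qquad h(x):=\sum_i\max(1,\sigma_i^2)\,|f_i^*x|^2.
$$

We have $h\ge h_0$ and $h\ge h_1$. For a subspace $\mathcal Y\subseteq\mathcal K_t$ and $e\in\{0,1\}$, let $\Delta_e(\mathcal Y)$ be the Gram determinant of a basis of $\mathcal Y$ for $h$, divided by its Gram determinant for $h_e$. This ratio does not depend on the basis. We set $\Delta_e(\{0\}):=1$.

Adding a vector $x\in\mathcal K_t\setminus\mathcal Y$ multiplies a Gram determinant by the squared distance from $x$ to $\mathcal Y$. Therefore

$$
\frac{\Delta_e(\mathcal Y+\mathbb Cx)}{\Delta_e(\mathcal Y)}=\frac{\operatorname{dist}_h(x,\mathcal Y)^2}{\operatorname{dist}_{h_e}(x,\mathcal Y)^2}\ge1. \tag{11}
$$

It follows that the sequences defined for $0\le l<t$ by

$$
u_l^2:=\Delta_1(\mathcal K_{l+1})\,\Delta_0(\mathcal M_l),\qquad v_l^2:=\Delta_0(\mathcal K_{l+1})\,\Delta_1(\mathcal M_l)
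$$

are nondecreasing and at least $1$. By (10),

$$
u_l^2\le\Delta_1(\mathcal K_t)\Delta_0(\mathcal K_t)=\prod_i\max(\sigma_i^2,\sigma_i^{-2})\le4.
$$

Let $\hat r_l$ be the GMRES residuals started from $Pr_0\in\mathcal Z$. The distance from $r_0$ to $\mathcal M_l$ is $\|r_l\|$ for $h_0$. It is $\|\hat r_l\|$ for $h_1$, because $P$ commutes with $A$. Taking $\mathcal Y=\mathcal M_l$ and $x=r_0$ in (11), and dividing the identity for $e=1$ by that for $e=0$, we obtain

$$
\|r_l\|=\frac{u_l}{v_l}\|\hat r_l\|.
$$

The result follows from $v_l\le v_{l+m}$ and from (3) applied to $Pr_0$. ∎

We can now state the main result. Define

$$
\kappa_J:=\sum_{j=1}^J\|Q_j\|,\qquad D:=\prod_{j=1}^J4\kappa_J\Big(1+\frac{\|A\|}{|\lambda_j|}\Big).
$$

For a simple eigenvalue, $\|Q_j\|=\kappa(\lambda_j)$. For a normal matrix, $\kappa_J=J$.

**Theorem 2.7 (Second residual estimate).** *Let Assumption 2.1 hold. For every $r_0$, there are a nondecreasing sequence $(\Phi_l)_{l\ge0}$ with values in $[1,D]$ and a list $\mathcal T$ of at most $J$ iteration indices, repetitions allowed, such that*

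$$
\|r_{l+m}\|\le\frac{\Phi_{l+m}}{\Phi_l}\;\psi_{m-\delta}\;\|r_l\|\qquad\text{for all }l,m\ge0, \tag{12}
$$

*where $\delta$ is the number of entries of $\mathcal T$ in $[l,l+m]$.*

*Proof.* Let $\beta_j:=1+\|A\|/|\lambda_j|$ and $\mathcal J:=\{j:Q_jr_0\ne0\}$. Keeping $A$ and $\Lambda_J$ fixed, we prove by induction on $|\mathcal J|$ that (12) holds with at most $|\mathcal J|$ entries in $\mathcal T$ and with $\Phi_l\le\prod_{j\in\mathcal J}4\kappa_J\beta_j$. If $\mathcal J=\emptyset$, this is (3), with $\Phi_l=1$. Assume that $\mathcal J\ne\emptyset$.

*Step 1: the first outlier to become visible.* For $j\in\mathcal J$, we have $0=Q_j\mu(A)r_0=\mu(\lambda_j)Q_jr_0$. Hence Lemma 2.2 applies to $g(z)=1-z/\lambda_j$. The matrix $W$ is then a unit vector $w_j\in\mathcal K$, and

$$
a_l^{(j)}=\|\Pi_{\mathcal K_{l+1}}w_j\|,\qquad c_l^{(j)}=\|\Pi_{\mathcal M_l}w_j\|.
$$

The orthogonal complement of $w_j$ in $\mathcal K$ is $(I-A/\lambda_j)\mathcal K$, on which $Q_j$ vanishes. Thus, for $x\in\mathcal K$,

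$$
w_j^*Ax=\lambda_jw_j^*x,\qquad Q_jx=(w_j^*x)\,Q_jw_j. \tag{13}
$$

Let $t\ge0$ be the first index such that $a_t^{(j)}>1/(2\kappa_J)$ for some $j\in\mathcal J$. We have $t\le L-1$, since $a_{L-1}^{(j)}=1$ and $\kappa_J\ge1$. Fix one such index $j_*$, and write $\lambda,\beta,w,a_l,c_l$ for the corresponding quantities.

*Step 2: before iteration $t$.* Suppose that $t\ge1$. The projectors $Q_j$ with $j\notin\mathcal J$ vanish on $\mathcal K$. The others have rank one on $\mathcal K$ by (13), so

$$
\|(I-P)|_{\mathcal K_t}\|_*\le\sum_{j\in\mathcal J}\|Q_j\|\,a_{t-1}^{(j)}\le\frac12.
$$

Lemma 2.6 provides $u_0,\dots,u_{t-1}$, and we set $u_l:=u_{t-1}$ for $l\ge t$. If $t=0$, we set $u_l:=1$ for all $l$.

*Step 3: after iteration $t$.* Choose a unit vector $x\in\mathcal K_{t+1}$ with $|w^*x|=a_t$. Since $Ax\in\mathcal M_{t+1}$, (13) gives

$$
|\lambda|\,a_t=|w^*Ax|\le c_{t+1}\|A\|.
$$

Hence $c_{t+1}>1/(2\kappa_J\beta)$. Consequently, the sequence

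$$
\phi_l:=\begin{cases}1&\text{if }l\le t,\\ 2\kappa_J\beta\,c_l&\text{if }l>t\end{cases}
$$

is nondecreasing, with values in $[1,2\kappa_J\beta]$.

*Step 4: the remaining outliers.* Let $\tilde r_l$, $l\ge1$, be the comparison residuals for $g(z)=1-z/\lambda$. Their starting vector satisfies

$$
Q_j(I-A/\lambda)r_0=(1-\lambda_j/\lambda)\,Q_jr_0,
$$

which is nonzero exactly for $j\in\mathcal J\setminus\{j_*\}$. We apply the induction hypothesis to this vector and shift the indices by one. This gives a sequence $(\tilde\Phi_l)_{l\ge1}$ and a list $\tilde{\mathcal T}$ for which $(\tilde r_l)_{l\ge1}$ satisfies (12).

Set $\tilde\Phi_0:=1$ and

$$
\Phi_l:=u_l\,\phi_l\,\tilde\Phi_l,
$$

and let $\mathcal T$ be $\tilde{\mathcal T}$ with $t$ appended. These have the required upper bound and length.

*Step 5: verification of (12).* Let $l':=l+m$. We may assume that $m\ge1$ and $l'<L$, since (12) is otherwise trivial. Each of the three factors of $\Phi$ is nondecreasing, so an estimate using only some of them suffices. Recall also that $\psi$ is nonincreasing.

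- If $l'<t$, the estimate follows from Lemma 2.6.

- If $l'=t$, then $\delta\ge1$, and Lemma 2.6 gives
$$
\|r_t\|\le\|r_{t-1}\|\le\frac{u_t}{u_l}\,\psi_{m-1}\|r_l\|.
$$

- If $l\le t<l'$, then at most $\delta-1$ entries of $\tilde{\mathcal T}$ lie in $[l+1,l']$. The polynomial $(1-z/\lambda)p_l$ is admissible in (4), so $\|\tilde r_{l+1}\|\le\beta\|r_l\|$. Using (5), the bound $a_{l'}>1/(2\kappa_J)$ and the induction hypothesis on $[l+1,l']$, we obtain
$$
\|r_{l'}\|\le2\kappa_Jc_{l'}\|\tilde r_{l'}\|\le2\kappa_J\beta c_{l'}\frac{\tilde\Phi_{l'}}{\tilde\Phi_{l+1}}\psi_{m-\delta}\|r_l\|\le\frac{\phi_{l'}\tilde\Phi_{l'}}{\phi_l\tilde\Phi_l}\psi_{m-\delta}\|r_l\|.
$$

- If $t<l$, we use (5) at both ends of the window, together with $a_l\le a_{l'}$:
$$
\frac{\|r_{l'}\|}{\|r_l\|}=\frac{c_{l'}}{c_l}\,\frac{a_l}{a_{l'}}\,\frac{\|\tilde r_{l'}\|}{\|\tilde r_l\|}\le\frac{\phi_{l'}\tilde\Phi_{l'}}{\phi_l\tilde\Phi_l}\psi_{m-\delta}.
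$$

This completes the induction. ∎

**Interpretation.** An outlier has little effect until the Krylov space acquires an appreciable component along its left eigenvector. From then on, it can slow GMRES down only by increasing a cosine. That cosine starts above $1/(2\kappa_J\beta)$, never decreases and cannot exceed $1$. No spectral gap is assumed, and $D$ does not involve $r_0$, $N$ or the condition numbers of the eigenvalues in $\Lambda_J^c$.

We call a window a *plateau* if $\|r_{l+m}\|\ge\|r_l\|/2>0$. Windows $[l_i,l_i+m_i]$, $1\le i\le R$, are *non-overlapping* if $m_i\ge1$ and $l_i+m_i\le l_{i+1}$. They need not be adjacent.

**Corollary 2.8.** *Let Assumption 2.1 hold. Consider any $r_0$ and any family of non-overlapping windows.*

*(a) All but at most $2J+\log_2D$ of the windows satisfy $\|r_{l_i+m_i}\|\le2\psi_{m_i}\|r_{l_i}\|$.*

*(b) Suppose that $\psi_m\le C\rho^m$ for all $m\ge0$, with $0<\rho<1$, and set $m_*:=\log(2C)/\log(1/\rho)$. If all the windows are plateaus, then*

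$$
\sum_{i=1}^R(m_i-m_*)\le2J+\frac{\log D}{\log(1/\rho)}. \tag{14}
$$

*Proof.* Since $\Phi$ is nondecreasing, $\prod_i\Phi_{l_i+m_i}/\Phi_{l_i}\le D$. Each entry of $\mathcal T$ lies in at most two windows, so $\sum_i\delta_i\le2J$.

A window that violates the inequality in (a) has either $\delta_i\ge1$ or $\Phi_{l_i+m_i}/\Phi_{l_i}>2$. This proves (a).

For (b), note that $C\ge\psi_0=1$, so $\psi_m\le C\rho^m$ also holds for $m<0$. Multiplying (12) over the windows gives

$$
2^{-R}\le D\,C^R\rho^{\sum_im_i-2J}.
$$

Taking logarithms proves (14). ∎

The allowance $m_*$ is the number of iterations after which the bound $C\rho^m$ guarantees a halving of the residual in the absence of outliers.

**Remark 2.9 (Defective outliers).** Lemma 2.2 does not use semisimplicity. For defective outliers, let $\mathcal Z$ be the spectral subspace of $\Lambda_J^c$, and let $g$ collect the roots of $\mu$ in $\Lambda_J$, with their multiplicities. Then (3) and (5) give

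$$
\|r_{l+m}\|\le\frac{c_{l+m}}{c_l}\,\psi_m\|r_l\|,\qquad\gamma\le l\le l+m<L.
$$

The factors still telescope, but the bound $1/c_\gamma$ on their product depends on $r_0$. We have not proved an analogue of the constant $D$ in this case.

## 3 Helmholtz problems near resonances

For a closed cavity, the finite element matrix is $A=K-k^2M$. The stiffness matrix $K$ is real symmetric, and the mass matrix $M$ is symmetric positive definite. The discrete resonances $k_{h,i}^2$ are the eigenvalues of the pencil $(K,M)$, and we assume that $k^2$ is not one of them.

By Ostrowski's theorem [8, Theorem 4.5.9], with both lists in increasing order, the $i$-th eigenvalue of $A$ equals $\theta_i(k_{h,i}^2-k^2)$ for some $\theta_i\in[\lambda_{\min}(M),\lambda_{\max}(M)]$.

Choose $\eta>0$ with $\lambda_{\min}(A)<\eta<\lambda_{\max}(A)$, and let $\Lambda_J$ consist of the distinct eigenvalues below $\eta$, including all negative ones. Relabel the resonances so that $k_{h,j}$ corresponds to $\lambda_j$. The Chebyshev bound on $[\eta,\|A\|]$ gives

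$$
\psi_m\le2\exp\big(-2m\sqrt{\eta/\|A\|}\big).
$$

Corollary 2.8 therefore applies with $m_*=\sqrt{\|A\|/\eta}\,\log2$. For every source term, every initial guess and every family of non-overlapping plateaus,

$$
\sum_i(m_i-m_*)\le2J+\frac12\sqrt{\frac{\|A\|}{\eta}}\ \sum_{j=1}^J\log\left[4J\left(1+\frac{\|A\|}{\lambda_{\min}(M)\,|k^2-k_{h,j}^2|}\right)\right].
$$

Each outlier thus contributes one logarithmic term for the whole residual history.

For scattering problems, $A$ is non-normal, and Theorem 2.7 applies whenever the selected eigenvalues are semisimple. In the open cavity benchmark of [5, Section 5], the eigenvalues associated with physical modes are reported to have condition numbers close to $1$. For those outliers, $\kappa_J$ is close to $J$, and the remaining non-normality enters (12) through $\psi_m$.

## 4 Analytical benchmarks: sharpness of the estimates

### Description of the benchmarks

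Let $T$ be a cyclic shift matrix, and let $e_1$ be the first canonical vector. We consider

$$
A=\operatorname{diag}(\lambda_1,\dots,\lambda_J)\oplus(I+\omega T),\qquad r_0=(y,e_1),
$$

with $0<\omega<1$, distinct outliers satisfying $0<|\lambda_j|<1-\omega$, and all entries of $y$ nonzero. The matrix $A$ is normal. The choice $q(z)=(1-z)^m$ shows that $\psi_m\le E_m\le\omega^m$.

### Influence of a tight cluster

**Proposition 4.1.** *Fix $J,m\ge1$, the vector $y$, and $0<\lambda_1<\dots<\lambda_J\le1/2$. Let $T$ have order $m+1$. The following statements hold as $\omega\to0$.*

*(a) At $l=J$, the values of $s_J^J$ on $\Lambda_J^c$ converge to a constant $s_*\ge|n_J(1)|^2/\|r_0\|^2$, and*

$$
\frac{\|r_{J+m}\|}{\|r_J\|}\sim\sqrt{s_*}\;E_m.
$$

*(b) If a positive sequence $\Phi$ and a list $\mathcal T$ of at most $J$ entries satisfy (12), then $\mathcal T$ has exactly $J$ entries and*

$$
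\frac{\Phi_{J+m}}{\Phi_0}\ge\frac{(1-o(1))\,D}{(12J)^J\,\|r_0\|}.
$$

*Proof.* For $p(z)=\sum_i\pi_i(z-1)^i$, we have

$$
\|p(A)r_0\|^2=\sum_{j=1}^J|y_jp(\lambda_j)|^2+\sum_{i=0}^m\omega^{2i}|\ell_i^\omega(p)|^2,
\qquad
\ell_i^\omega(p):=\sum_{n\ge0}\pi_{i+n(m+1)}\,\omega^{n(m+1)}.
$$

The trial polynomial $p_*(z):=n_J(z)(1-z)^m$ gives $\|r_{J+m}\|\le(|n_J(1)|+o(1))\,\omega^m$. Hence $p=p_{J+m}$ satisfies

$$
p(0)=1,\qquad p(\lambda_j)\to0\quad(1\le j\le J),\qquad\ell_i^\omega(p)\to0\quad(0\le i<m).
$$

On polynomials of degree at most $J+m$, these $J+m+1$ functionals converge to those of a uniquely solvable Hermite interpolation problem. Thus $p\to p_*$ and $|\ell_m^\omega(p)|\to|n_J(1)|$. It follows that

$$
\|r_{J+m}\|\sim|n_J(1)|\,\omega^m. \tag{15}
$$

At $\omega=0$, the form $\|p(A)r_0\|^2$ is positive definite on polynomials of degree at most $J$, so $p_J$ is continuous at $\omega=0$. Its limit has degree $J$, because GMRES does not stagnate for a Hermitian positive definite matrix. At $\omega=0$, orthogonality gives

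$$
\|r_J\|^2=r_J^*n_J(A)r_0=\overline{p_J(1)}\,n_J(1).
$$

Therefore $s_*:=n_J(1)/p_J(1)=|n_J(1)|^2/\|r_J\|^2$, where all quantities are evaluated at $\omega=0$. This number is the limit of $s_J^J$ on $\Lambda_J^c$, and it satisfies the stated lower bound.

By (15), $\|r_{J+m}\|/\|r_J\|\sim\sqrt{s_*}\,\omega^m$, and $\omega^m\ge E_m$. The matching upper bound follows from (6) and Theorem 2.3(b). This proves (a).

For (b), apply (12) to the window $[0,J+m]$. Since $\dim\mathcal Z=m+1$, we have $\psi_{m+1}=0$, whereas $r_{J+m}\ne0$. This forces $\delta=J$, and (15) then gives

$$
\Phi_{J+m}/\Phi_0\ge(1-o(1))\,|n_J(1)|/\|r_0\|.
$$

Finally, $D\to\prod_j4J(1+1/\lambda_j)$. This limit is at most $(12J)^J|n_J(1)|$, because $(1+\lambda_j)/(1-\lambda_j)\le3$. ∎

For $m=1$ the matrix is real symmetric, and $s_*\to\infty$ as the outliers tend to zero. Neither the exponent $1/2$ nor the constant $1$ in (7) can therefore be lowered. Since $\|r_0\|$ can be arbitrarily close to $1$, part (b) shows that $D$ cannot be reduced by more than a factor $(12J)^J$ over the class of normal matrices.

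### Influence of small outliers on the plateau length

**Proposition 4.2.** *Fix $J\ge1$ and $\rho,\theta\in(0,1)$. Take $\omega=\rho$, $\lambda_j=\varepsilon e^{2\pi\mathrm ij/J}$ and $y_j=J^{-1/2}$. Let $T$ have order $m+1$, where*

$$
m:=\left\lfloor\frac{\theta J\log(1/\varepsilon)}{\log(1/\rho)}\right\rfloor.
$$

*Then $[0,m]$ is a plateau for all sufficiently small $\varepsilon>0$.*

*Proof.* Write $p_m(z)=\sum_{i\le m}\pi_i(z-1)^i$. Then $\sum_i|\pi_i|^2\rho^{2i}\le\|r_m\|^2\le\|r_0\|^2=2$. By the Cauchy–Schwarz inequality,

$$
|p_m(z)|\le\sqrt{2(m+1)}\,\Big(\frac{1+1/m}{\rho}\Big)^m\le3\sqrt{2(m+1)}\;\varepsilon^{-\theta J}\qquad\text{for }|z|=1/m.
$$

Averaging $p_m$ over the outliers retains only its Taylor terms at $0$ whose order is divisible by $J$. Cauchy's estimates therefore give

$$
\frac1J\sum_jp_m(\lambda_j)=1+O\big(\sqrt m\;\varepsilon^{-\theta J}(m\varepsilon)^J\big)=1+o(1).
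$$

Hence $\|r_m\|^2\ge J^{-1}\sum_j|p_m(\lambda_j)|^2\ge1-o(1)$, which eventually exceeds $\|r_0\|^2/4=1/2$. ∎

In this benchmark, $C=1$ and $\log D\sim J\log(1/\varepsilon)$. Since $\theta$ can be arbitrarily close to $1$, the coefficient of $\log D$ in (14) is optimal.

## 5 Conclusion

We have studied how finitely many semisimple outliers affect the residual history of full GMRES in exact arithmetic. The main findings are as follows:

- Over any family of non-overlapping windows, the outliers cost at most a factor $D$ and $2J$ iterations in total, whatever the initial residual and the behavior of the HR values.
- If convergence without the outliers is geometric, the total plateau length beyond a fixed allowance per plateau is logarithmic in $D$, with an optimal leading coefficient.
- For Hermitian matrices satisfying the condition of Theorem 2.3(c), the sharp HR factor is the square root of the one in [5].

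Two questions remain open: whether an analogue of $D$ exists for defective outliers, and how far its dependence on $\kappa_J$ can be reduced.
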